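# Sampling with Removal by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw $r$ out of $n$ constraints uniformly at random, discard $k<r$ of them by an arbitrary rule, and solve the problem given by the rest. How many constraints does this solution violate? Gärtner, Lengler and Szedlák proved that in every consistent space of dimension $\delta$, the expected number is at most $33\,\frac nr\max\{\delta\ln n,k\}$.

We give a short, self-contained proof of their theorem, for the whole range of parameters and with 11 in place of 33. It counts in two ways how a sample can be extended by $t$ of its violators, and then takes a $t$-th root. No tail estimate is proved or quoted on the way, and the only analytic tool is the convexity of $y\mapsto y^t$.

**Keywords and phrases** consistent space, random sampling, sampling with removal, double counting

## 1 Introduction

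A solution computed from a small random part of the input is often nearly valid for all of it. For example, the smallest disk around $r$ points, chosen at random from $n$ points in the plane, misses at most $3n/r$ of the points in expectation [10]. We may prefer a smaller disk, and obtain it by declaring $k$ of the sampled points to be outliers. The remaining points then no longer form a uniform sample, and a new argument is needed.

To state the question abstractly, let $H$ be a set of $n$ constraints. For $G\subseteq H$, let $V(G)\subseteq H\setminus G$ be the set of constraints violated by the solution for $G$. Such a pair $(H,V)$ is a *consistent space*. It has dimension at most $\delta$ if each $G$ has the same violators as some subset of $G$ with at most $\delta$ elements. For disks, $\delta=3$ suffices. We choose a uniformly random $r$-element set $R\subseteq H$ and remove a set $K_R\subseteq R$ of size $k<r$, which may depend on $R$ in any way.

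Without removal, the basic tool is the Sampling Lemma of Gärtner and Welzl [10]. Its proof counts the pairs $(R,h)$ with $h\in V(R)$, once by $R$ and once by $R\cup\{h\}$. Removal was studied by Campi and Garatti for chance-constrained convex programs [2], and by Gärtner for nondegenerate LP-type problems [8]. Gärtner, Lengler and Szedlák [9, Theorem 10] then showed that every consistent space of dimension $\delta$ satisfies

$$\mathbb E\big[|V(R\setminus K_R)|\big]\le c\cdot\max\Big\{\frac nr\,\delta\ln n,\ \frac nr\,k\Big\},\qquad c=33. \tag{1}$$

They also gave matching lower bounds for a wide range of parameters. A journal version with Clarkson [5] extends the results to infinite spaces. We had access only to the abstract of that version, so statement numbers and comparisons refer to [9].

The proof in [9] fixes a threshold and takes a union bound over all small sets whose number of violators reaches it. The resulting hypergeometric terms are shown to be monotone and are then estimated in two regimes of $k$. Finally, the tail bound is converted into a bound on the expectation. The shortest alternative we know follows the same plan, which is classical in geometric sampling [4] and in sample compression [7, 12], but quotes a Chernoff-type inequality for the hypergeometric distribution [3, 11]. This moves the main estimate into the quoted inequality.

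In this paper we dispense with that estimate altogether. We return to the count behind the Sampling Lemma, and add $t$ violators to the sample at once. To recover them from the enlarged sample, it suffices to name at most $\delta$ of its elements, since these narrow the search to at most $k+t$ candidates. Naming the $\delta$ elements costs a factor of roughly $r^\delta$. This factor is paid only once for all $t$ violators, so for $t\approx\delta\log_2 r$ it amounts to a constant per violator. In Section 3, Theorem 4 we obtain in this way the bound

$$2\,\frac nr\,\big(k+\lceil\delta\log_2(2r)\rceil\big),$$

and hence (1) with $c=11$. Sections 4 and 5 are not needed for this. They show that the same count yields a tail bound and, under a measurability assumption, a bound for independent samples from an arbitrary distribution.

The ingredients have well-known precedents. Adding a single constraint is the idea of [10]. It is applied to removal in [9, Section 4], for nondegenerate violator spaces, and by Calafiore [1], under a stability assumption. Higher moments of the number of violators appear in the work of Clarkson and Shor [6] and in [10]. Enlarging a sample and counting the possible patterns inside it goes back to Vapnik and Chervonenkis [13], and absorbing a factor $N$ by a moment of order $\log N$ is a standard device. A logarithm of $r$ instead of $n$ is also usual in compression bounds [7]. Our contribution is the direct proof that results from combining these ideas, which we have not found in the literature. We do not address the lower bounds of [9] or its sharper results for violator spaces.

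## 2 Basics and Definitions

We use the setting of [9]. As usual, $\binom nj=0$ for $j>n$.

### 2.1 Consistent Spaces

▶ **Definition 1.** Let $H$ be a finite set and $V:2^H\to2^H$. The pair $(H,V)$ is a *consistent space* if $G\cap V(G)=\emptyset$ for all $G\subseteq H$. The elements of $V(G)$ are the *violators* of $G$.

▶ **Definition 2.** A *basis* of $G\subseteq H$ is a set $B\subseteq G$ that is inclusion-minimal with $V(B)=V(G)$. The space has *dimension at most $\delta$* if every $G\subseteq H$ has a basis with at most $\delta$ elements.

Every space of dimension $\delta$ in the sense of [9] has this property. We assume neither locality nor uniqueness of bases.

A set of size $m$ has at most $(m+1)^\delta$ subsets of size at most $\delta$, because each of them can be written as a list of length $\delta$, padded with blanks.

### 2.2 Sampling with Removal

Let $n=|H|$ and $0\le k<r\le n$. A *rule* $P_k$ assigns to each $r$-element set $R\subseteq H$ a subset $K_R\subseteq R$ of size $k$. We write $V_{P_k}(R):=V(R\setminus K_R)$. By consistency, a violator that lies in $R$ must belong to $K_R$. Therefore

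$$|V_{P_k}(R)\cap R|\le k. \tag{2}$$

## 3 An Upper Bound for Consistent Spaces

The count is carried out in Lemma 3, and Theorem 4 follows by choosing $t$.

▶ **Lemma 3.** *Let $(H,V)$ be a consistent space of dimension at most $\delta$ with $|H|=n$. Let $0\le k<r\le n$, let $P_k$ be any rule, and let $R$ be a uniformly random $r$-element subset of $H$. For an integer $t\ge1$, put $Y(R):=\max\{|V_{P_k}(R)|-k-t,\,0\}$. Then*

$$\mathbb E[Y^t]\le(r+t+1)^\delta\Big(\frac{n-r}{r}\,(k+t)\Big)^t.$$

**Proof.** We count the tuples $(R,h_1,\dots,h_t)$ in which $R\subseteq H$ has size $r$ and $h_1,\dots,h_t$ are distinct elements of $V_{P_k}(R)\setminus R$.

First choose $R$. By (2), there are at least $Y(R)$ choices for each $h_i$ in turn. So there are at least $\binom nr\mathbb E[Y^t]$ tuples.

On the other hand, a tuple is determined by the set $S=R\cup\{h_1,\dots,h_t\}$ together with $h_1,\dots,h_t$. Let $B\subseteq S$ be a basis of $R\setminus K_R$ with $|B|\le\delta$, so that $V(B)=V_{P_k}(R)$. By (2), the set $V(B)\cap S$ consists of $h_1,\dots,h_t$ and at most $k$ other elements. Hence every tuple can be obtained by choosing

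- a set $S\subseteq H$ of size $r+t$,
- a set $B\subseteq S$ with $|B|\le\delta$ and $|V(B)\cap S|\le k+t$, and
- a sequence of $t$ elements of $V(B)\cap S$.

Comparing the two counts gives

$$\binom nr\,\mathbb E[Y^t]\le\binom n{r+t}\,(r+t+1)^\delta\,(k+t)^t.$$

Finally, $\binom n{r+t}\le\binom nr\big(\frac{n-r}r\big)^t$, because $\binom n{j+1}=\frac{n-j}{j+1}\binom nj\le\frac{n-r}r\binom nj$ for all $j\ge r$. ◀

▶ **Theorem 4.** *Let $(H,V)$ be a consistent space of dimension at most $\delta$ with $|H|=n$. Let $0\le k<r\le n$, let $P_k$ be any rule, and let $R$ be a uniformly random $r$-element subset of $H$. Then*

1. $\displaystyle\mathbb E\big[|V_{P_k}(R)|\big]\le2\,\frac nr\,\big(k+\lceil\delta\log_2(2r)\rceil\big)$, *and*
2. $\displaystyle\mathbb E\big[|V_{P_k}(R)|\big]\le11\cdot\max\Big\{\frac nr\,\delta\ln n,\ \frac nr\,k\Big\}$.

**Proof.** If $\delta=0$ then $V$ is constant, and if $n=1$ then $R\setminus K_R=H$. In both cases $V_{P_k}(R)=V(H)=\emptyset$. So let $\delta\ge1$ and $n\ge2$, and put $t:=\lceil\delta\log_2(2r)\rceil$.

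If $t\ge r$, the first bound exceeds $n$ and is trivial. Otherwise $(r+t+1)^\delta\le(2r)^\delta\le2^t$. By convexity, $\mathbb E[Y]\le\mathbb E[Y^t]^{1/t}$, so Lemma 3 yields

$$\mathbb E\big[|V_{P_k}(R)|\big]\le k+t+\mathbb E[Y]\le k+t+2\,\frac{n-r}r\,(k+t)\le2\,\frac nr\,(k+t).$$

The second bound follows from the first, since $t\le\delta\log_2n+\delta+1\le3\delta\log_2n\le4.5\,\delta\ln n$. ◀

This completes the proof of (1), that is, of [9, Theorem 10].

## 4 A Tail Bound for Consistent Spaces

The argument in [9] also shows that the number of violators reaches the right-hand side of (1) with probability at most $1/n$. Lemma 3 contains this information as well.

▶ **Corollary 5.** *Under the assumptions of Theorem 4, every integer $t\ge1$ satisfies*

$$\Pr\Big[|V_{P_k}(R)|\ge2\,\frac nr\,(k+t)\Big]\le(2r)^\delta\,2^{-t}.$$

**Proof.** For $t\ge r$ the event is empty, so let $t<r$. The event implies $Y\ge\frac{2n-r}r(k+t)$. By Markov's inequality for $Y^t$ and Lemma 3, its probability is at most $(2r)^\delta\big(\frac{n-r}{2n-r}\big)^t\le(2r)^\delta2^{-t}$. ◀

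For $\delta\ge1$ and $n\ge2$, take $t=\lceil\delta\log_2(2r)+\log_2n\rceil\le4\delta\log_2n\le6\delta\ln n$. It follows that $|V_{P_k}(R)|$ reaches $14\,\frac nr\max\{\delta\ln n,k\}$ with probability at most $1/n$.

## 5 An Upper Bound for Independent Samples

In chance-constrained optimization, constraints are drawn independently from a probability measure $\mu$ on a possibly infinite set $H$; see [2, 5]. Here the count turns into a symmetry argument.

Let $V(G)\subseteq H\setminus G$ be defined for all finite $G\subseteq H$, and suppose that each such $G$ has a subset $B$ with $|B|\le\delta$ and $V(B)=V(G)$. Draw $h_1,\dots,h_r$ independently from $\mu$, and delete $k<r$ entries of this sequence by an arbitrary rule. Let $W$ be the set of violators of the set of remaining entries. We assume that the conditions $h\in W$ and $h\in V(\{h_1,\dots,h_m\})$, for all $m\ge0$, are jointly measurable in $h$ and the $h_i$.

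▶ **Theorem 6.** *Under these assumptions, and for $\delta\ge1$,*

$$\mathbb E[\mu(W)]\le\frac2r\,\big(k+\lceil\delta\log_2(2r)\rceil\big).$$

**Proof.** Put $t:=\lceil\delta\log_2(2r)\rceil$. We may assume $t<r$, since otherwise the bound exceeds 1. Draw $t$ further independent constraints $h_{r+1},\dots,h_{r+t}$. The probability that all of them lie in $W$ is $\mathbb E[\mu(W)^t]$.

For $I\subseteq\{1,\dots,r+t\}$, let $J_I$ be the set of indices $j\le r+t$ with $h_j\in V(\{h_i:i\in I\})$. Call a set of $t$ indices *covered* if it is contained in some $J_I$ with $|I|\le\delta$ and $|J_I|\le k+t$. For every outcome, at most $(2r)^\delta\binom{k+t}t$ of the $\binom{r+t}t$ sets are covered. By symmetry, each of them is covered with the same probability.

If $h_{r+1},\dots,h_{r+t}\in W$, then $\{r+1,\dots,r+t\}$ is covered. Indeed, let $I$ index at most $\delta$ retained entries whose set of violators is $W$. Then $J_I$ consists of the $t$ new indices and at most $k$ deleted ones. Therefore

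$$\mathbb E[\mu(W)]^t\le\mathbb E[\mu(W)^t]\le(2r)^\delta\,\frac{\binom{k+t}t}{\binom{r+t}t}\le2^t\Big(\frac{k+t}r\Big)^t,$$

and the claim follows by taking $t$-th roots. ◀
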